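# THE PRICE OF NORMALITY IN ROBUST SIMULATION WITH CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the marginal distributions of simulation inputs are known and their dependence is not, a convenient stress test is to keep a normal copula and search for the worst correlation matrix. In this paper we determine how much this search can miss. We measure the loss by the factor by which the deviations of the $d$ inputs from their means must be inflated before the worst normal copula is as bad as the worst copula of all. For arbitrary marginals with finite means and convex, positively homogeneous costs, a factor $O(\ln d)$ always suffices. This order is attained by power tails of index greater than 3, even if $t$ copulas are searched as well. For normal marginals and arbitrary convex costs, the factor is $(\frac12+o(1))\ln\ln d$. For normal marginals and a probability $p\le 1/10$ of leaving a convex safe set, it is asymptotic to $1+\frac12\ln(1+\ln d/\ln(1/p))$ as $d/p\to\infty$. All upper bounds use only correlation matrices with entries $0$ and $\pm1$.

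## 1 INTRODUCTION

Simulation models of climate policies, portfolios and large projects depend on many uncertain parameters. Experts can usually assess these parameters one at a time, but they know little about how the parameters move together. Hu, Cao and Hong (2010) met this problem in the DICE climate model. They proposed to keep a multivariate normal (MVN) input distribution and to maximize the expected cost over an ambiguity set of means and covariances. For the case where nothing is known about correlations, their set bounds the variances and leaves the correlations essentially free. They also used their approach to evaluate the probability of catastrophic warming.

Such an analysis is meant to protect against unknown dependence, yet it examines only normal copulas. The same restriction is built into the NORTA method of Cario and Nelson (1997), which combines a normal copula with arbitrary marginals. Normal copulas cannot match every feasible correlation matrix (Ghosh and Henderson 2003), and nondegenerate ones have no tail dependence. A separate literature therefore studies the worst case over all copulas (e.g., Meilijson and Nádas 1979, Embrechts et al. 2013, De Vecchi et al. 2026, and Côté and Wang 2026). We ask how far apart the two worst cases can be.

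Answers are known for special costs. Comonotone inputs are worst for supermodular costs (Tchen 1980). For binary inputs, Agrawal et al. (2012) showed that independence is within a factor $e/(e-1)$ of the worst case for monotone submodular costs, but can lose nearly $\sqrt d$ for subadditive ones. For convex quadratic forms, the little Grothendieck inequality shows that perfect correlations lose only a constant (see Khot and Naor 2012). For general convex costs, the closest result is the subgaussian comparison theorem (Talagrand 1987, van Handel 2025, and Song and Talagrand 2026). It states that a centered vector whose projections in *all directions* are subgaussian is dominated in convex order by a multiple of a standard normal vector. With information on the coordinates alone, it gives a factor of order $\sqrt d$. We know of no earlier sharp comparison with the worst normal copula for general convex costs.

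In this paper we show that the loss is at most logarithmic. For positively homogeneous convex costs it is $O(\ln d)$ for all marginals with finite means, and this order cannot be improved. If the inputs share a thin-tailed marginal that is bounded below, such as the gamma or lognormal, the loss for these costs is asymptotically the logarithm of the upper $1/d$ quantile. For normal marginals, the setting of Hu, Cao and Hong, we find the loss with its leading constant, both for all convex costs and for the probability of leaving a convex set.

Section 2 formulates the problem. Section 3 develops a rounding procedure for the upper bounds and a family of designs for the lower bounds. Section 4 states and proves the four theorems and concludes.

## 2 PROBLEM FORMULATION

### 2.1 Basic Formulation

Let $X=(X_1,\ldots,X_d)$, $d\ge2$, be the deviations of the inputs from their means. Its marginals $F=(F_1,\ldots,F_d)$ are known and have mean zero. Let
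$$\bar F_i(t)=\mathrm P(X_i>t),\qquad Q_i(q)=\inf\{t:\bar F_i(t)\le q\}.$$
We drop the subscript when the marginals are equal. Let $\varphi$ and $\bar\Phi$ denote the standard normal density and tail. We use the bounds $\varphi(t+1)\le\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. The letter $C$ denotes constants, absolute unless stated otherwise, that may change from line to line.

Let $\phi_i=Q_i\circ\bar\Phi$. For a correlation matrix $R$ and $G\sim N(0,R)$, the NORTA vector $Z^R=(\phi_i(G_i))_{i\le d}$ has marginals $F$. For a cost $c:\mathbb R^d\to\mathbb R$, consider the inequality
$$\sup_X\mathrm E\,c(X)\le\sup_R\mathrm E\,c(KZ^R),\tag{1}$$
where the first supremum is over all joint distributions with marginals $F$.

Let $K_F^{\rm cx}$ be the infimum of the $K>0$ for which (1) holds for all convex $c$. Let $K_F\le K_F^{\rm cx}$ be the same infimum for *sublinear* $c$, that is, for convex and positively homogeneous $c$. Thus $K_F$ is the largest possible ratio between the two worst-case expected costs.

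### 2.2 The Ambiguity Sets

For normal marginals we scale the variances to one, so that $Z^R=G$. The corresponding set of Hu, Cao and Hong (2010) is $\{\Sigma:\Sigma_{ii}\le1,\ \Sigma\succeq\varepsilon I\}$. Adding independent noise cannot decrease an expected convex cost, and singular matrices are limits of nonsingular ones. By Fatou's lemma, the worst case over their set therefore tends to the worst case over all $R$ as $\varepsilon\downarrow0$. An ambiguous mean can be included by applying (1) at each mean.

Our upper bounds use a much smaller set. Let $\mathscr B$ be the finite set of *block* correlation matrices, which are those of the vectors $G_i=\pm g_{k(i)}$ with $g_1,g_2,\ldots$ independent standard normals.

Our lower bounds on $K_F$ hold for a much larger set. Let $g_0$ be a standard normal independent of $G$, let $\rho>0$ be a nondecreasing function, and let $\bar\Psi$ be the tail function of $\rho(g_0)G_1$. We call
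$$Z=\big(Q_i(\bar\Psi(\rho(g_0)G_i))\big)_{i\le d}$$
a *scale-mixture model*. It has marginals $F$. These models include all normal copulas and all $t$ copulas.

### 2.3 A Domination Reformulation

For an integrable random vector $V$ and $a>0$, write $V\preceq a$ if
$$\mathrm E\,c(V)\le\max_{R\in\mathscr B}\mathrm E\,c(aZ^R)\quad\text{for all convex }c.$$
If $V\preceq a$, then $\lambda V\preceq\lambda a$ for $\lambda>0$. By Jensen's inequality, the relation is preserved when $a$ is increased or $V$ is replaced by a conditional expectation. It is also additive:
$$V_t\preceq a_t\text{ for all }t\quad\Longrightarrow\quad\int V_t\,dt\preceq a:=\int a_t\,dt.\tag{2}$$
This follows from $c(\int V_t\,dt)\le\int(a_t/a)\,c(aV_t/a_t)\,dt$, and it holds for finite sums as well. We apply it to the layers in
$$X_i=\int_{\mathbb R}\big(1\{X_i>t\}-\bar F_i(t)\big)\,dt.\tag{3}$$

## 3 SOLUTION METHOD

### 3.1 Rounding a Dependence Structure to Blocks

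Let $Y$ be a random vector in $\{0,\pm1\}^d$ with $q_i=\mathrm P(Y_i\ne0)\le q<1$. Fix $n\ge2$ and $\beta_1,\ldots,\beta_d\in[0,1]$. All draws in the following procedure are independent.

**Procedure BR**

**Step 1.** Draw copies $Y^1,\ldots,Y^n$ of $Y$, and Bernoulli variables $\eta_i$ with means $\beta_i$.

**Step 2.** Set $B_i^k=\eta_iY_i^k\prod_{l\ne k}1\{Y_i^l=0\}$. The vectors $B^1,\ldots,B^n$ have disjoint supports.

**Step 3.** Draw standard normals $g_1,\ldots,g_n$. Set $G_i=B_i^kg_k$ if $B_i^k\ne0$, and give each remaining coordinate its own standard normal. Output $Z=(\phi_i(G_i))_{i\le d}$.

Given Steps 1 and 2, $Z$ is a NORTA vector with a block correlation matrix. Hence $Z\preceq1$. For $l\ne k$,
$$\mathrm E[B_i^k\mid Y^k]=\beta_i(1-q_i)^{n-1}Y_i^k,\qquad \mathrm E[B_i^l\mid Y^k]=\beta_i(1-q_i)^{n-2}\,1\{Y_i^k=0\}\,\mathrm EY_i.\tag{4}$$

Steps 1 and 2 are a form of the contention resolution used in welfare maximization (Feige 2009), a problem that Agrawal et al. (2012) linked to worst-case dependence. The purpose of Step 3 is that the largest $g_k$ singles out one copy of $Y$. Let $m_i(n)=\mathrm E\max_{k\le n}\phi_i(g_k)$.

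**Lemma 1.** *(a) If $Y\in\{0,1\}^d$ and $0\le b_i\le(1-q)^{n-2}m_i(n)$, then $(b_i(Y_i-q_i))_{i\le d}\preceq1$.*

*(b) If the marginals $F$ are standard normal and $\mathrm EY=0$, then $(1-q)^{n-1}m(n)Y\preceq1$.*

*Proof.* Let $\kappa=\arg\max_kg_k$. Then $Y^\kappa$ is distributed as $Y$. By exchangeability, $\mathrm E[\phi_i(g_l)\mid\kappa]$ equals $m_i(n)$ for $l=\kappa$ and $-m_i(n)/(n-1)$ otherwise. In case (a), Equation (4) gives
$$\mathrm E[Z_i\mid\kappa,Y^\kappa]=\beta_im_i(n)(1-q_i)^{n-2}\big[(1-q_i)Y_i^\kappa-q_i(1-Y_i^\kappa)\big],$$
and the bracket equals $Y_i^\kappa-q_i$. In case (b) it gives $\beta_im(n)(1-q_i)^{n-1}Y_i^\kappa$. In both cases we can choose $\beta_i$ to obtain the stated coefficient. ∎

Taking $n=2$ shows that every layer of a common nondegenerate marginal is $\preceq1/m(2)$. If this marginal is supported on an interval of length $\ell$, then (2) gives $K_F^{\rm cx}\le\ell/m(2)$ in every dimension. For the uniform distribution this bound is 6.

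### 3.2 Designs for the Lower Bounds

Procedure BR needs few blocks for a frequent layer and many blocks for a rare one. A general copula can be adversarial in all layers at once. The following construction will show that a normal copula cannot.

A *design* consists of a set $\Omega$ of $M$ scenarios and bijections $\pi_i:\Omega\to\{1,\ldots,M\}$, $i\in I\subset\{1,\ldots,d\}$, such that $\pi_i(\omega)$ is uniform for each fixed $\omega$ when $i$ is uniform on $I$. We write $\operatorname{av}_i$ for the average over $I$. For $q$ a multiple of $1/M$, let
$$S_i(q)=\{\omega:\pi_i(\omega)\le qM\},\qquad S_i'(q)=\{\omega:\pi_i(\omega)>(1-q)M\}.$$
Each $\omega$ belongs to $S_i(q)$ for a fraction $q$ of the indices $i$, and likewise for $S_i'(q)$.

Draw $\omega$ uniformly, and independently draw $U_0$ uniformly on $(0,1)$. Then each $U_i=(\pi_i(\omega)-U_0)/M$ is uniform, and these variables define our adversarial copula. Our costs will ignore the coordinates outside $I$.

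**Lemma 2.** *There is a design with $M=\lfloor d/\lceil\ln d\rceil\rfloor$ such that, for every multiple $q\le1/2$ of $1/M$ and all vectors $z_\omega$ in a Hilbert space,*
$$\operatorname{av}_i\Big\|\sum_{\omega\in S_i(q)}z_\omega-q\sum_{\omega\in\Omega}z_\omega\Big\|^2\le40q\sum_{\omega\in\Omega}\|z_\omega\|^2.$$
*The same holds with $S_i'(q)$ in place of $S_i(q)$.*

*Proof.* Let $D=\lceil\ln d\rceil$ and $\Omega=\mathbb Z_M$. Take independent uniformly random bijections $\sigma_1,\ldots,\sigma_D$, and let the $\pi_i$ be their $DM$ cyclic shifts $\omega\mapsto\sigma_j(\omega+s)$. This is a design.

Fix $k=qM\ge1$. The matrix $\operatorname{av}_i(1_{S_i(q)}-q)(1_{S_i(q)}-q)^T$ is circulant. Its eigenvalues are $0$ and $(DM)^{-1}\sum_j|f_j(\chi)|^2$, where $\chi$ ranges over the nontrivial characters of $\mathbb Z_M$ and
$$f_j(\chi)=\sum_{\omega:\,\sigma_j(\omega)\le k}\chi(\omega).$$
The real and imaginary parts of $f_j(\chi)$ are sums of $k$ draws without replacement from a centered population in $[-1,1]$. By Hoeffding (1963), $\mathrm P(|f_j(\chi)|^2>x)\le4e^{-x/(4k)}$. Hence $\mathrm E\exp(|f_j(\chi)|^2/(8k))\le5$, and
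$$\mathrm P\Big(\sum_j|f_j(\chi)|^2>40kD\Big)\le(5e^{-5})^D\le e^{-3D}.$$
The same bound applies to $S_i'$. There are at most $M^2$ choices of $k$, $\chi$ and $S$ or $S'$, and $M^2e^{-3D}<1$. So for some outcome all the eigenvalues are at most $40q$. Apply this bound to each coordinate of the $z_\omega$. ∎

The next lemma bounds the contribution of small events. Its last part is the standard level-4 inequality (O'Donnell 2014, Chapter 9). For a common marginal, let $L(a)=\int_0^{\min(a,1)}Q(u)_+\,du$, which is concave and nondecreasing. For a scale-mixture model, let $h_i=G_i^4+g_0^4$. Then $\mathrm Eh_i=6$ and $\|h_i\|_2\le21$.

**Lemma 3.** *For every event $H$ and $s>0$, we have $\mathrm E[Z_i;H]\le L(\mathrm P(H))$ and*
$$\mathrm E[Z_i;H]\le Q(\bar\Phi(s)^2)_+\,\mathrm P(H)+L\big(s^{-4}\mathrm E[h_i;H]\big).\tag{5}$$
*If $\mathrm P(A)=a>0$, the orthogonal projection $z$ of $1_A$ onto the polynomials of degree at most 4 in $(g_0,G)$ satisfies $\|z\|_2\le ea\ln^2(e/a)$.*

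*Proof.* The first bound holds because $Z_i$ has upper quantile function $Q$. If $h_i\le s^4$, then $\rho(g_0)G_i\le\rho(s)s$. Since $\bar\Psi(\rho(s)s)\ge\bar\Phi(s)^2$, it follows that $Z_i\le Q(\bar\Phi(s)^2)$. Applying the first bound and Markov's inequality to $H\cap\{h_i>s^4\}$ gives (5).

For $r\ge2$, hypercontractivity gives $\|z\|_r\le(r-1)^2\|z\|_2$. Thus $\|z\|_2^2=\mathrm E[z;A]\le(r-1)^2\|z\|_2\,a^{1-1/r}$. Take $r=1+\ln(e/a)$. ∎

## 4 ROBUSTNESS OF THE NORMAL COPULA

### 4.1 Arbitrary Marginals

**Theorem 1.** *(a) For all marginals $F_1,\ldots,F_d$ with mean zero,*
$$K_F\le60\big(\lceil\log_2d\rceil+1\big).$$
*(b) Suppose all marginals equal a fixed distribution with $\bar F(t)=\Theta(t^{-\alpha})$ as $t\to\infty$, where $\alpha>3$. Then $K_F=\Theta(\ln d)$. The lower bound remains true if $Z^R$ in (1) ranges over all scale-mixture models.*

Part (a) needs no symmetry, no common shape and no moment beyond the first. It also applies to a nondecreasing sublinear function of nonnegative inputs $\mu+X$, such as the completion time of a project. For such a function,
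$$c(\mu+X)\le c(\mu)+c(X),\qquad c(Z^R)\le c(\mu+Z^R),\qquad c(\mu)\le\mathrm E\,c(\mu+Z^R).$$
So its worst-case mean over all copulas is at most $1+K_F$ times its worst-case mean over NORTA models.

*Proof of (a).* Fix a sublinear $c$ and let $W=\max_{R\in\mathscr B}\mathrm E\,c(Z^R)\ge0$. We have $m_i(n)=\int(F_i-F_i^n)\,dt$. For $0\le x\le1/n$,
$$(1-x)-(1-x)^n\ge(n-1)x(1-x)^{n-1}\ge\frac{nx}{2e}.$$
Since $2e^2<15$, this gives
$$(1-1/n)^{n-2}\,m_i(n)\ge\frac n{15}\int_{\{\bar F_i\le1/n\}}\bar F_i(t)\,dt.\tag{6}$$
Let $r=1/(2d)$. We group the layers in (3) by the value of $\bar F_i(t)$.

*Layers with $r<\bar F_i\le1/2$.* Let $n=2^j$ with $1\le j\le\lceil\log_2d\rceil$. Let $\Delta_i$ be the set of these layers with $1/(2n)<\bar F_i(t)\le1/n$, and let $b_i$ be its length. Put $V_i=\int_{\Delta_i}1\{X_i>t\}\,dt$. Given $X$, draw Bernoulli variables $Y_i$ with means $V_i/b_i$, taking $Y_i=0$ if $b_i=0$.

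Then $\mathrm EY_i\le1/n$, and the right side of (6) is at least $b_i/30$. Applying Lemma 1(a) and conditioning on $X$ gives $V-\mathrm EV\preceq30$. Each $j$ therefore contributes at most $30W$ to $\mathrm E\,c(X)$.

*Layers with $\bar F_i\le r$.* Put $V_i=\int_{\{\bar F_i\le r\}}1\{X_i>t\}\,dt$ and $v=\mathrm EV$. Let $Y$ equal each unit vector $e_i$ with probability $r$, and $0$ with probability $1/2$. By (6) and Lemma 1(a) with $n=2d$,
$$V'=\big(v_i(Y_i-r)/r\big)_{i\le d}\preceq15.$$
Now $\mathrm E\,c(V')=A+\frac12c(-v)$, where $A=\sum_ic(v_ie_i-rv)$. Subadditivity gives $A\ge\frac12c(v)$, and then $\sum_iv_ic(e_i)\le A+\frac12c(v)\le2A$. Hence
$$\mathrm E\,c(V-v)\le\sum_iv_ic(e_i)+c(-v)\le2\,\mathrm E\,c(V')\le30W.\tag{7}$$

*Layers with $\bar F_i>1/2$.* Up to a sign and a null set of $t$, these are layers of $-X$ with tail probability below $1/2$. The NORTA vectors for the marginals of $-X$ are distributed as $-Z^R$. The two preceding arguments therefore apply with the cost $c(-\,\cdot)$ and the same $W$.

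Adding the contributions proves (a). ∎

*Proof of (b).* Here constants may depend on $F$, and $d$ is large. Let $\theta=1-1/\alpha>2/3$. Then $L(a)\le Ca^\theta$, and $Q(a)=\Theta(a^{\theta-1})$ as $a\to0$.

Let $M=4^J$ be the largest power of 4 with $M^2\le d$. Let $\Omega$ be the field with $M$ elements, numbered $1,\ldots,M$, and let the $\pi_i$ be its invertible affine maps. This is a design. With $j$ ranging over $J<j\le2J$, set
$$c(x)=\max_\omega\ \operatorname{av}_i\,x_i\sum_j2^{j\theta}\,1\{\omega\in S_i(2^{-j})\}.$$
For $X_i=Q(U_i)$, choosing the scenario that was drawn gives
$$c(X)\ge\sum_j2^{j(\theta-1)}Q(2^{-j})\ge J/C.$$
It remains to show that $\mathrm E\,c(Z)\le C$ for every scale-mixture model.

Let $A_\omega$ be the event that $\omega$ attains the maximum in $c(Z)$, with ties broken in a fixed order. Let $a_\omega=\mathrm P(A_\omega)$, and let $z_\omega$ be the projection of $1_{A_\omega}$ from Lemma 3. We discard null events. Then
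$$\mathrm E\,c(Z)=\operatorname{av}_i\sum_j2^{j\theta}\sum_{\omega\in S_i(2^{-j})}\mathrm E[Z_i;A_\omega].$$
The terms with $a_\omega>2^{-j}$ contribute at most
$$C\sum_\omega a_\omega^\theta\sum_{j:\,2^{-j}<a_\omega}2^{-j(1-\theta)}\le C\sum_\omega a_\omega=C.$$

For the other terms, let $\Omega_l=\{\omega:2^{-l-1}<a_\omega\le2^{-l}\}$. For $k\ge0$, let $H_{ijk}$ be the union of the $A_\omega$ with $\omega\in S_i(2^{-j})\cap\Omega_{j+k}$. Apply (5) to each $H_{ijk}$ with $s^2=J/2$, so that $\bar\Phi(s)^2\ge2^{-J}$. The first terms of (5) contribute at most $Q(2^{-J})\sum_j2^{j(\theta-1)}\le C$.

Put $w_{ijk}=J^{-2}2^j\,\mathrm E[h_i;H_{ijk}]$. By Hölder's inequality, the second terms contribute at most
$$C\sum_k\operatorname{av}_i\sum_jw_{ijk}^\theta\le C\sum_kN_k^{1-\theta}\,\bar w_k^{\,\theta},\tag{8}$$
where $\bar w_k=\operatorname{av}_i\sum_jw_{ijk}$ and $N_k=\operatorname{av}_i\#\{j:H_{ijk}\ne\emptyset\}$. We have $N_k\le J$, and also $N_k\le\sum_j2^{-j}|\Omega_{j+k}|\le2^{k+1}$.

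To bound $\bar w_k$, fix $k$. For $\omega\in\Omega_{j+k}$ write $2^j1\{\omega\in S_i(2^{-j})\}=1+\xi_{i\omega}$. With $\omega$ ranging over $\bigcup_j\Omega_{j+k}$,
$$J^2\bar w_k=\operatorname{av}_i\Big\langle h_i,\sum_\omega(1+\xi_{i\omega})z_\omega\Big\rangle\le21\Big\|\sum_\omega z_\omega\Big\|_2+21\operatorname{av}_i\Big\|\sum_\omega\xi_{i\omega}z_\omega\Big\|_2.$$
There are at most $4^J$ scenarios, so these events have total probability at most $\min(1,2^{J-k})$. This number bounds the square of the first norm.

Over all $M^2$ affine maps, the $\xi_{i\omega}$ are centered and pairwise independent, with variances at most $2^j$. At least half of these maps are invertible. By Lemma 3, the mean square of the second norm is at most
$$2\sum_j2^j\sum_{\omega\in\Omega_{j+k}}\|z_\omega\|_2^2\le C2^{-k}(J+k)^4.$$
Therefore
$$\bar w_k\le CJ^{-2}\min(1,2^{(J-k)/2})+C(1+k)^22^{-k/2}.$$
Use $N_k\le J$ with the first term and $N_k\le2^{k+1}$ with the second. Then (8) is at most
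$$CJ^{2-3\theta}+C\sum_k(1+k)^22^{k(1-3\theta/2)},$$
which is bounded because $\theta>2/3$. ∎

### 4.2 Thin-Tailed Marginals

For lighter tails we can identify the leading constant. We make the following assumption.

**Assumption 1.** *All marginals equal a fixed distribution with $Q(q)\to\infty$ and $Q(q/\ln(1/q))/Q(q)\to1$ as $q\to0$.*

The normal distribution and the centered gamma, Weibull and lognormal distributions satisfy Assumption 1. We use three of its consequences.

- By iteration and monotonicity, $Q(q')\sim Q(q)$ uniformly for $q'$ within a fixed power of $\ln(1/q)$ of $q$.
- $Q$ is slowly varying, so $L(a)\sim aQ(a)$ by Karamata's theorem (Bingham et al. 1987).
- $Q(\bar F(t))\sim t$, because $Q(\bar F(t))\le t<Q(\bar F(t)/2)$.

**Theorem 2.** *Suppose that Assumption 1 holds. Then $K_F\ge(1-o(1))\ln Q(1/d)$ as $d\to\infty$, even if $Z^R$ in (1) ranges over all scale-mixture models. If the marginal is also bounded below, then*
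$$K_F=(1+o(1))\ln Q(1/d).$$

The quantile $Q(1/d)$ is the typical size of the largest of $d$ independent inputs. Theorem 2 shows that the price of a normal copula is its logarithm.

*Proof.* We begin with the upper bound. Every layer is $\preceq1/m(2)$. For large $t$, let $q=\bar F(t)$ and $n=\lceil1/(q\ln(1/q))\rceil$, so that $(1-q)^{n-2}\to1$. The largest of $n$ independent inputs is at least $Q(q\ln^2(1/q))\sim t$ with probability at least $1-q$. The inputs are bounded below, so $m(n)\ge(1-o(1))t$.

By Lemma 1(a), the layer at $t$ is $\preceq(1+o(1))/t$ as $t\to\infty$, uniformly in $d$. Apply (2) from the lower endpoint of the support up to $Q(1/(2d))$, and use (7) for the remaining layers. This gives $K_F\le(1+o(1))\ln Q(1/d)$.

For the lower bound, fix $\varepsilon>0$ and a large $t_0$ depending only on $\varepsilon$ and $F$. Use the design of Lemma 2 and let $T=Q(1/M)/2$. For $t\in[t_0,T]$ let
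$$q=q(t)=\lfloor M\bar F(t)\rfloor/M\in[\bar F(t)/2,\ \bar F(t)],$$
and define
$$c(x)=\max_\omega\ \operatorname{av}_i\,x_i\int_{t_0}^T\frac{1\{\omega\in S_i(q)\}}{qt^2}\,dt.$$
If the drawn scenario lies in $S_i(q)$, then $X_i=Q(U_i)>t$. Hence $c(X)\ge\ln(T/t_0)\sim\ln Q(1/d)$.

For a scale-mixture model define $A_\omega$, $a_\omega$ and $z_\omega$ as before. Then
$$\mathrm E\,c(Z)=\int_{t_0}^T\operatorname{av}_i\sum_{\omega\in S_i(q)}\mathrm E[Z_i;A_\omega]\,\frac{dt}{qt^2}.$$
Call $\omega$ *large at $t$* if $a_\omega>\delta:=q/\ln^4(1/q)$. In that case $L(a_\omega)/a_\omega\le L(\delta)/\delta\le(1+\varepsilon)t$. So the large terms contribute at most
$$\sum_\omega L(a_\omega)\int_{L(a_\omega)/((1+\varepsilon)a_\omega)}^\infty\frac{dt}{t^2}=1+\varepsilon.$$

For fixed $t$, let $H_i$ be the union of the remaining $A_\omega$ with $\omega\in S_i(q)$. Then $\operatorname{av}_i\mathrm P(H_i)\le q$. Apply Lemma 2 to the projections $z_\omega$, replacing those of the large scenarios by zero. With Lemma 3 this gives
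$$\operatorname{av}_i\mathrm E[h_i;H_i]\le6q+21\big(40q\cdot e^2\delta\ln^4(e/\delta)\big)^{1/2}\le Cq.$$

Take $s=(\ln t)^{1/3}$. The mean is finite, so $\bar F(x)\le1/x$ for large $x$. It follows that $Q(\bar\Phi(s)^2)\le\sqrt t$ and $s^4\le\ln^2(1/q)$. By (5) and the concavity of $L$,
$$\operatorname{av}_i\mathrm E[Z_i;H_i]\le q\sqrt t+L(Cq/s^4)\le q\sqrt t+\frac{Cqt}{(\ln t)^{4/3}}.$$
These terms contribute at most $\int_{t_0}^\infty\big(t^{-3/2}+Ct^{-1}(\ln t)^{-4/3}\big)\,dt$, which is at most $\varepsilon$ for large $t_0$. Hence $\mathrm E\,c(Z)\le1+2\varepsilon$. ∎

### 4.3 Normal Marginals

For normal marginals the cost does not have to be homogeneous.

**Theorem 3.** *For standard normal marginals and $d\ge3$,*
$$\big(\tfrac12-o(1)\big)\ln\ln d\le K_F\le K_F^{\rm cx}\le\tfrac12\ln\ln d+C.$$

Theorem 3 shows that the worst MVN model bounds the expected convex cost under every dependence structure once its standard deviations are multiplied by $\frac12\ln\ln d+C$. No constant multiplier works in all dimensions.

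*Proof.* The lower bound follows from Theorem 2. For the upper bound, let
$$Y_t=\big(\operatorname{sign}(X_i)\,1\{|X_i|>t\}\big)_{i\le d},\qquad T=\sqrt{2\ln d}+4.$$
Then $X=\int_0^TY_t\,dt+V$, where $V_i=\operatorname{sign}(X_i)(|X_i|-T)_+$.

Each $Y_t$ is a sum of two layers from (3), so $Y_t\preceq2/m(2)$. For large $t$, apply Lemma 1(b) with $q=e^{-t^2/2}$ and $n=\lceil e^{(t-1)^2/2}\rceil$. We have $(n-1)q\le e^{1/2-t}$ and the standard estimate $m(n)\ge\sqrt{2\ln n}-C$. Hence $Y_t\preceq1/t+C/t^2$. By (2), $\int_0^TY_t\,dt\preceq\ln T+C$.

It remains to show that $V\preceq1$. Let $N=\lceil\|V\|_\infty\rceil$, and choose a random $\sigma\in\{\pm1\}^d$ with $\mathrm E[N\sigma\mid X]=V$. For $j\ge1$,
$$\mathrm P(N=j)\le de^{-(T+j-1)^2/2}\le e^{-(j+3)^2/2}.$$
Let $g$ be a standard normal, and let $x_j<j$ solve $\mathrm E[g\mid g>x_j]=j$. The numbers
$$w_j=\mathrm P(N=j)/\bar\Phi(x_j)\le\sqrt{2\pi}\,e^{-2j-4}$$
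sum to less than one.

Independently of $g$, let $N'=j$ with probability $w_j$ and $N'=0$ otherwise, and draw $\sigma'$ from the law of $\sigma$ given $N=N'$. Given $\sigma'$, the vector $G=g\sigma'$ has a block correlation matrix, so $G\preceq1$.

Set $V'=N'\sigma'$ if $N'\ge1$ and $g>x_{N'}$, and set $V'=0$ otherwise. Then $V'$ is distributed as $N\sigma$. By the choice of $x_j$, we have $\mathrm E[G\mid V']=V'$ on $\{V'\ne0\}$. The same holds on $\{V'=0\}$, because $\mathrm EG=0$ and $\mathrm EV'=\mathrm EV=0$. Thus $N\sigma\preceq1$, and so $V\preceq1$. ∎

### 4.4 Catastrophic Events

We keep standard normal marginals and turn to probabilities. Let $K(d,p)$ be the infimum of the $K>0$ such that, for every closed convex safe set $\Gamma\subset\mathbb R^d$,
$$\sup_R\mathrm P(Z^R\notin\Gamma)\le p\quad\Longrightarrow\quad\sup_X\mathrm P(X\notin K\Gamma)\le p.\tag{9}$$
For example, $\Gamma$ may be the set on which a continuous quasiconvex output does not exceed a critical level.

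**Theorem 4.** *Let $d\ge2$, $0<p\le1/10$, and*
$$\Lambda=1+\frac12\ln\Big(1+\frac{\ln d}{\ln(1/p)}\Big).$$
*Then $K(d,p)\le\Lambda+C/\sqrt{\ln(1/p)}$, and $K(d,p)/\Lambda\to1$ as $d/p\to\infty$.*

Theorem 4 holds at every relative rate of $d$ and $p$. As $p\to0$, no inflation is needed in the limit if and only if $\ln d=o(\ln(1/p))$. When $d=1/p$, the limiting factor is $1+\frac12\ln2\approx1.35$.

In the proof we write $\tau=\sqrt{2\ln(1/p)}>2$ and $T=\sqrt{2\ln(d/p)}$, so that $\Lambda=1+\ln(T/\tau)$.

*Proof of the upper bound.* Assume the left side of (9) for $R\in\mathscr B$. Then $0$ is interior to $\Gamma$, since otherwise independent inputs leave $\Gamma$ with probability at least $1/2$. Let $c$ be the gauge of $\Gamma$. It is nonnegative and sublinear, and $\Gamma=\{c\le1\}$.

We test $c$ on disjoint vectors, a classical device in the theory of summing operators (see Diestel et al. 1995). Let $b_k$ be the largest value of $\min_{l\le k}c(y^l)$ over $y^1,\ldots,y^k\in\{0,\pm1\}^d$ with disjoint supports. Suppose that $b_k>0$. For maximizing vectors let $G=\sum_lg_ly^l$, with independent normals on the unused coordinates.

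Condition on $|g_1|,\ldots,|g_k|$, and let $\kappa$ index the largest. With probability $1/2$ we have $g_\kappa>0$. The remainder $G-g_\kappa y^\kappa$ is symmetric and independent of this sign. By convexity, with probability at least $1/2$ adding it does not decrease $c$. Hence
$$p\ge\tfrac14\,\mathrm P\Big(\max_l|g_l|>1/b_k\Big)\ge\tfrac14\big(1-e^{-2k\bar\Phi(1/b_k)}\big).$$
Since $p\le1/10$, this gives $\bar\Phi(1/b_k)\le3p/k$. With $s_k=\sqrt{2\ln(k/p)}$, we obtain $1/b_k\ge\max(\frac12,s_k-C)$. So $b_k\le1/s_k+C/s_k^2$, which also holds when $b_k=0$.

For $k\le n$, the identity $s_n^2-s_k^2=2\ln(n/k)$ and the bound $s_k>2$ give
$$\frac1{s_k}\le\frac1{s_n}+\frac{\ln(n/k)}{s_n^2},\qquad\frac1{s_k^2}\le\frac{1+\ln(n/k)}{s_n^2}.$$
Also $\sum_{k\le n}\ln(n/k)\le n$. Now let $Y$ be as in Section 3.1, and run Procedure BR with $\beta_i=((1-q)/(1-q_i))^{n-1}$. The $k$th largest of $c(B^1),\ldots,c(B^n)$ is at most $b_k$. By (4) and Jensen's inequality,
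$$(1-q)^{n-1}\,\mathrm E\,c(Y)\le\frac1n\sum_{k\le n}b_k\le\frac1{s_n}+\frac C{s_n^2}.\tag{10}$$

Let $\mathcal E$ be any event of probability at least $p$, and define $Y_t$ as in Section 4.3. Given $\mathcal E$, each coordinate of $Y_t$ is nonzero with probability at most $q=e^{(\tau^2-t^2)/2}$. We bound $\mathrm E[c(Y_t)\mid\mathcal E]$ in three ranges.

- For $t\le\tau+1$, it is at most $b_1$.
- For $\tau+1<t\le T+1$, take $n=\lceil e^{((t-1)^2-\tau^2)/2}\rceil$. Then $s_n\ge t-1$ and $(n-1)q\le e^{1/2-t}$, so (10) gives the bound $1/t+C/t^2$.
- For $t>T+1$, it is at most $b_1dq=b_1e^{(T^2-t^2)/2}$, whose integral is at most $b_1$.

Since $c(X)\le\int_0^\infty c(Y_t)\,dt$,
$$\mathrm E[c(X)\mid\mathcal E]\le(\tau+2)b_1+\ln\frac{T+1}{\tau+1}+\frac C\tau\le\Lambda+\frac C\tau.$$
The event that $c(X)$ exceeds this last bound must therefore have probability less than $p$. Finally, $\tau\Lambda\ge\ln T\to\infty$, so $C/\tau=o(\Lambda)$. ∎

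*Proof of the lower bound.* Use the design of Lemma 2. Let $T_1=\bar\Phi^{-1}(2p/M)$ and $\tau_1=\max(\tau,\ln T)$. As $d/p\to\infty$, we have $T_1/T\to1$ and $\tau_1\to\infty$.

If $\tau_1>T_1$ and $d/p$ is large, then $\tau>T_1$ and $\Lambda=1+o(1)$. In this case it suffices that $K(d,p)\ge1$, which follows by taking $\Gamma=\{x_1\le\bar\Phi^{-1}(p)\}$.

Assume now that $\tau_1\le T_1$. For $t\in[\tau_1,T_1]$, let $q=q(t)=\lfloor M\bar\Phi(t)/(2p)\rfloor/M$. Then
$$\frac{\bar\Phi(t)}{4p}\le q\le\frac{\bar\Phi(t)}{2p}\le\frac14.$$
Let $\nu$ be the measure $dt/t$ on $[\tau_1,T_1]$ plus a unit mass at $T_1$. For every $x$, it satisfies
$$\int_{t\ge x}\frac{\nu(dt)}t\le\frac1{\max(x,\tau_1)}.\tag{11}$$
Put $\zeta_t(i,\omega)=1\{\omega\in S_i(q)\}-1\{\omega\in S_i'(q)\}$ and
$$c(x)=\max_\omega\int\frac{\operatorname{av}_i\zeta_t(i,\omega)x_i}{2qt}\,\nu(dt).$$

Let $\mathcal E$ be an event of probability $2p$, independent of the $U_i$. On $\mathcal E$, set $X_i=\bar\Phi^{-1}(2pU_i)$ if $U_i\le1/2$, and $X_i=-\bar\Phi^{-1}(2p(1-U_i))$ otherwise. Off $\mathcal E$, let $X_i$ be a standard normal conditioned on $|X_i|\le\bar\Phi^{-1}(p)$. Each $X_i$ is then standard normal. On $\mathcal E$, the drawn scenario satisfies $\zeta_t(i,\omega)X_i\ge t|\zeta_t(i,\omega)|$. Hence
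$$\mathrm P\big(c(X)\ge1+\ln(T_1/\tau_1)\big)\ge2p.\tag{12}$$

Next let $G_i=\langle v_i,g\rangle$, where $g$ is a standard normal vector and $\|v_i\|\le1$. Partition any event $A$ of probability $p$ into events $A_\omega$ according to the maximizer in $c(G)$. We use the Gaussian moments of this partition, as in the analysis of kernel clustering (see Khot and Naor 2012). Put
$$a_\omega=\frac{\mathrm P(A_\omega)}p,\qquad z_\omega=\frac{\mathrm E[g;A_\omega]}p,\qquad u_\omega=\sqrt{2\ln(1/\mathrm P(A_\omega))}.$$
Jensen's inequality applied to $\mathrm E[e^{\langle y,g\rangle}\mid A_\omega]$, optimized over $y$, gives $\|z_\omega\|\le a_\omega u_\omega$. Moreover,
$$\mathrm E[c(G)\mid A]\le\int\operatorname{av}_i\Big\|\sum_\omega\zeta_t(i,\omega)z_\omega\Big\|\,\frac{\nu(dt)}{2qt}.$$
By the triangle inequality and (11), the terms with $u_\omega\le t+2$ contribute at most
$$\sum_\omega\frac{a_\omega u_\omega}{\max(u_\omega-2,\tau_1)}\le1+\frac2{\tau_1}.$$

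The other terms satisfy $\sum\|z_\omega\|^2\le(t+2)^2e^{-(t+2)^2/2}/p$. Apply Lemma 2 to them, once for $S_i$ and once for $S_i'$. The two centering terms cancel. Since $pq\ge\varphi(t+1)/4$, their contribution to the integrand is at most
$$\frac{t+2}t\Big(\frac{40\,e^{-(t+2)^2/2}}{pq}\Big)^{1/2}\le Ce^{-t/2}.$$

Thus $\mathrm E[c(G)\mid A]\le1+C/\tau_1$ for every such $A$. So $\Gamma=\{c\le1+C/\tau_1\}$ satisfies the left side of (9), and (12) yields
$$K(d,p)\ge\frac{1+\ln(T_1/\tau_1)}{1+C/\tau_1}.$$
The numerator is $\Lambda-\ln(\tau_1/\tau)+o(1)$. If $\tau_1>\tau$, then $\ln(\tau_1/\tau)\le\ln\ln T$, while $\Lambda\ge\ln T-\ln\ln T$. In either case the bound is $(1-o(1))\Lambda$. ∎

Table 1 collects the results on expected costs for common input distributions.

**Table 1: Inflation Factors for a Fixed Common Marginal as $d\to\infty$**

| Marginal | Costs | Factor |
|---|---|---|
| Bounded | Convex | $O(1)$ |
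| Normal | Convex | $\sim\frac12\ln\ln d$ |
| Gamma | Sublinear | $\sim\ln\ln d$ |
| Weibull with shape $\beta$ | Sublinear | $\sim\beta^{-1}\ln\ln d$ |
| Lognormal with log-variance $\sigma^2$ | Sublinear | $\sim\sigma\sqrt{2\ln d}$ |
| Pareto or Student with index above 3 | Sublinear | $\Theta(\ln d)$ |

In these settings, searching over correlation matrices protects against every form of dependence at a price that grows at most logarithmically. Groups of perfectly dependent inputs already achieve the rates in Table 1, and adding $t$ copulas does not improve them.

The results compare global worst cases and do not provide an algorithm for finding the worst correlation matrix. They rely on convexity, which we do not claim for the DICE model. The lower-order constants are not optimized, so the formulas should not be read as numerical calibrations for small $d$.
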